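# On the absence of violated knapsack cuts in random simplex tableaus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments show that once Gomory mixed integer (GMI) cuts have been added for all rows of a simplex tableau, other cuts from those rows rarely help. Dash conjectured that on many benchmark problems the GMI cuts together push the solution into the convex hull of every row. We prove the corresponding statement for random corner relaxations. Suppose that the entries, right-hand sides and costs are independent and uniform, that the numbers of rows and columns are polynomially related, and that a constant fraction of the variables is continuous. Then, with probability tending to one, the solution obtained after one round of GMI cuts violates no knapsack cut of any tableau row. For prescribed costs satisfying a growth condition, the same holds whenever continuous variables carry a constant share of the optimal cost. Under that growth condition we also obtain a weaker conclusion for more cuts. All cuts from $m^{1+o(1)}$ preselected sets of boundedly many of the $m$ rows improve the GMI bound by a factor of only $1+o(1)$, even when the nonbasic integer variables are binary.

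## 1 Introduction

Let $N=\{1,\dots,n\}$ be partitioned into sets $I$ and $C$. Let $A$ be a real matrix with rows $a_1,\dots,a_m$, let $f\in(0,1)^m$, and let $c\in\mathbb R^n$ be positive. We study the problem

$$\min\{cx:\ x\ge0,\ \ a_ix\equiv f_i \pmod 1\ \ \forall i,\ \ x_j\in\mathbb Z\ \ \forall j\in I\}.$$

This is the corner relaxation of an optimal simplex tableau. The vector $x$ holds the nonbasic variables and $c$ their reduced costs. The congruences say that the basic variables, whose bounds have been dropped, are integral. The linear programming (LP) bound is zero. Row $i$ defines the mixed integer knapsack set

$$K_i=\{x\ge 0:\ a_ix\equiv f_i \pmod 1,\ \ x_j\in\mathbb Z\ \ \forall j\in I\},$$

whose valid inequalities are the *knapsack cuts* of that row.

For a scalar $f\in(0,1)$, and with $\hat r$ the fractional part of $r$, put

$$\gamma_f(r)=\min\Big\{\frac{\hat r}{f},\frac{1-\hat r}{1-f}\Big\},\qquad \psi_f(r)=\max\Big\{\frac rf,\frac{-r}{1-f}\Big\}.$$

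Note that $\gamma_f\le\psi_f$. The GMI cut of row $i$ is

$$G_i(x):=\sum_{j\in I}\gamma_{f_i}(a_{ij})x_j+\sum_{j\in C}\psi_{f_i}(a_{ij})x_j\ \ge\ 1 .$$

Let $x^*$ minimize $cx$ over the points $x\geq 0$ satisfying these $m$ cuts, and let $z_G=cx^*$. Let $z_K$ be the minimum of $cx$ over $\bigcap_i\overline{\operatorname{conv}}(K_i)$.

Dash and Günlük [10] found that on many benchmark instances no group cut from the tableau rows is violated after a round of GMI cuts. Fukasawa and Goycoolea [12] separated all knapsack cuts exactly. On most of the tableaus they could handle, these cuts added little or nothing to mixed integer rounding. They also record a conjecture of Dash: for many MIPLIB problems, the GMI cuts of the different rows jointly move the solution into the hull of each row.

We show that this is the typical behavior of a random tableau. In a *random tableau* the entries $a_{ij}$ are uniform on $[-\frac12,\frac12]$, the $f_i$ are uniform on $(0,1)$, and all are independent. Integer columns matter only modulo one, so their distribution is the invariant one. The partition $I,C$ is fixed in advance. We let $m\to\infty$, write $\ell=\log m$, and abbreviate "with probability tending to one" as w.h.p.

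**Theorem 1** *Fix $\beta\in(0,1)$. Consider a random tableau with $m^\beta\le n\le m^{1/\beta}$ and $|C|\ge\beta n$. Let the costs be uniform on $(0,1)$, independent of each other and of the tableau. Then w.h.p. $x^*\in\overline{\operatorname{conv}}(K_i)$ for every $i$. In particular, $z_G=z_K$ w.h.p.*

Theorem 1 follows from a result for prescribed costs. Number the variables so that $c_1\le\dots\le c_n$, and let $d_1\le d_2\le\cdots$ be the costs of the continuous variables. For $\Gamma\ge2$, call the costs *$\Gamma$-regular* if

$$n\le m^\Gamma,\qquad |C|\ge2\ell^2,\qquad d_{2j}\le\Gamma c_j\quad\text{for } 1\le j\le\ell^2 .$$

The last condition says that the smallest costs grow at most polynomially and that continuous variables are represented among the cheap ones. It holds, for example, when all costs lie in $[1,\Gamma]$.

**Theorem 2** *Fix $\Gamma$ and $\delta>0$, and consider a random tableau with $\Gamma$-regular costs. W.h.p. the following implication holds: if $\sum_{j\in C}c_jx^*_j\ge\delta z_G$, then $x^*\in\overline{\operatorname{conv}}(K_i)$ for every $i$.*

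If we ask only that the bounds agree asymptotically, the condition on $x^*$ is not needed, and we can allow upper bounds and multi-row cuts. Fix $u_j\in\{1,2,\dots,\infty\}$ for $j\in I$. For a set $R$ of rows let $K_R=\{x\in\bigcap_{i\in R}K_i: x_j\le u_j\ \forall j\in I\}$. For a family $\mathcal R$ of such sets let $z_{\mathcal R}$ be the minimum of $cx$ over $\bigcap_{R\in\mathcal R}\overline{\operatorname{conv}}(K_R)$.

**Theorem 3** *Fix $\Gamma$ and $k$. Consider a random tableau with $\Gamma$-regular costs, or one as in Theorem 1. Let $\mathcal R$ be a family of nonempty sets of at most $k$ rows, chosen independently of $(A,f)$ and containing all singletons. Assume that $|\mathcal R|\le m^{1+o(1)}$ or that all costs are equal. Then $z_G/z_{\mathcal R}\to1$ in probability.*

Earlier explanations of the strength of GMI cuts, summarized in Table 1, compare individual cuts or treat a single relaxation. To our knowledge, none determines whether a knapsack cut is violated after reoptimization. The closest to our work is that of Basu, Conforti, Di Summa and Zambelli [2], who show that the GMI function cuts off the largest volume in the infinite group model. Our Proposition 6 adapts their use of sumset inequalities. In the worst case even the split closure can be arbitrarily weak [1], although polynomially many rounds of split cuts suffice for pure integer programs [4].

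| Paper | Setting | Comparison | Measure |
|---|---|---|---|
| Cornuéjols et al. [8] | One row | GMI cut and $k$-cuts | Coefficients |
| Dash and Günlük [9] | One row | GMI cut and interpolated cuts | Coefficients |
| He et al. [14] | Two rows | Split and type 1 triangle cuts | Coefficients, volume |
| Del Pia et al. [11], Basu et al. [3] | Two rows | Split closure and non-split cuts | Approximation factor |
| Basu et al. [2] | Group model | GMI and minimal functions | Volume |
| This paper | $m\to\infty$ random rows | GMI cuts and all knapsack cuts | LP optimum |

Table 1: Analytic comparisons of classes of cuts

Two facts drive the proof. On a random integer column, no fixed group cut has a heavier lower tail than the GMI cut, as measured by the Laplace transform. On a random continuous column, every other group cut has a strictly lighter one. Hence a point that has survived many GMI cuts is unlikely to violate anything else. There are two difficulties: knapsack cuts can be arbitrarily close to a GMI cut that is tight at $x^*$, and $x^*$ depends on the rows against which it is tested.

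Section 2 proves the two facts and resolves the first difficulty. Section 3 describes $x^*$. Section 4 resolves the second difficulty and proves Theorems 1 and 2. Section 5 proves Theorem 3, and Section 6 discusses the hypotheses.

## 2 Comparing a knapsack cut with the GMI cut

For $t\ge0$ define

$$M(t)=\int_0^1e^{-ts}ds,\qquad L=-\log M,\qquad \mu=L',\qquad J(t)=L(t)-t\mu(t).$$

The density $e^{-ts}/M(t)$ on $[0,1]$ has mean $\mu(t)=1/t-1/(e^t-1)$ and variance $-\mu'(t)$. Thus $\mu$ decreases strictly from $1/2$ to $0$, and $J$ increases strictly from $0$ to $\infty$. The following estimates are elementary:

$$\frac1{2+t}\le\mu(t)\le\frac1t,\qquad J(t)\le L(t)\le\log(1+t),\qquad J(t)\le\frac{t^2}8,\qquad t^2|\mu'(t)|=O(J(t)). \tag{1}$$

Let $a$ be uniform on $[-\frac12,\frac12]$. For a bounded measurable function $\phi$ put

$$\nu_t(\phi)=-\tfrac1t\log\mathbb E\,e^{-t\phi(a)},\qquad \nu_t=L(t)/t,$$

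both extended to $t=0$ by continuity. For every $f$ the variable $\gamma_f(a)$ is uniform on $[0,1]$, so $\nu_t(\gamma_f)=\nu_t$. If a random variable $X\in[0,1]$ has $F(s)=\Pr(X<s)$, then

$$\mathbb E\,e^{-tX}=M(t)+t\int_0^1(F(s)-s)e^{-ts}ds. \tag{2}$$

### 2.1 Describing cuts by functions

A *cut function* is a continuous subadditive map $\pi:\mathbb R^k/\mathbb Z^k\to[0,1]$ that vanishes at $0$ and attains the value $1$. A *cut pair* for $f\in(0,1)$ consists of a cut function $\pi$ on $\mathbb R/\mathbb Z$ with $\pi(f)=1$ and a function $\psi(r)=\max\{\psi^+r,-\psi^-r\}$, where $\psi^\pm\ge0$ and $\pi\le\psi$ on $\mathbb R$. Necessarily $\psi^+\ge1/f$ and $\psi^-\ge1/(1-f)$. The following description goes back to Gomory and Johnson [13].

**Proposition 4** *Suppose that row $i$ has continuous coefficients of both signs. If $x\ge0$ is not in $\overline{\operatorname{conv}}(K_i)$, then some cut pair for $f_i$ satisfies $\sum_{j\in I}\pi(a_{ij})x_j+\sum_{j\in C}\psi(a_{ij})x_j<1$.*

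**Proof:** Choose $\alpha$ with $\alpha x<\inf\{\alpha y:y\in K_i\}$. Any variable can be given an arbitrarily large integer value, after which a bounded amount of a continuous variable restores the congruence. Hence $\alpha\ge0$, and we may scale the infimum to $1$. Define

$$\pi(r)=\min\big\{1,\ \inf\{\alpha y:\ y\ge0,\ y_I\text{ integral},\ a_iy\equiv r\}\big\},$$

and $\psi^\pm=\min\{\alpha_j/|a_{ij}|:j\in C,\ \pm a_{ij}>0\}$. The function $\pi$ is subadditive and at most $\psi$, so it is Lipschitz. Also $\pi(f_i)=1$. Finally, $\pi(a_{ij})\le\alpha_j$ for $j\in I$ and $\psi(a_{ij})\le\alpha_j$ for $j\in C$. ■

### 2.2 Bounding the lower tail

The next proposition is a form of a theorem of Bruckner and Ostrow [5]. In bin packing it expresses the fact that decreasing densities can be packed perfectly [7].

**Proposition 5** *Let $F:[0,1]\to\mathbb R$ be bounded, measurable and superadditive, with $F(1)\le1$. Then $\int_0^1(F(s)-s)e^{-ts}ds\le0$ for all $t\ge0$.*

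**Proof:** Let $\Phi(s)=\int_0^sF$. Then $2\Phi(s)=\int_0^s(F(r)+F(s-r))\,dr\le sF(s)$. Hence $\Phi(s)/s^2$ is nondecreasing and $\Phi(1)\le1/2$. It follows that $\int_0^s(F(r)-r)\,dr\le0$ for all $s\in[0,1]$. On $[0,1]$, the function $e^{-tr}$ is a nonnegative mixture of indicators of intervals $[0,s]$. ■

**Proposition 6** *If $\pi$ is a cut function and $a$ is uniform on $\mathbb R^k/\mathbb Z^k$, then $\mathbb E\,e^{-t\pi(a)}\le M(t)$ for all $t\ge0$.*

**Proof:** Macbeath's theorem [16] states that nonempty open subsets $X,Y$ of the torus satisfy $|X+Y|\ge\min\{1,|X|+|Y|\}$. Apply it to $X=\{\pi<s\}$ and $Y=\{\pi<s'\}$, where $s,s'>0$ and $s+s'\le1$. We have $X+Y\subseteq\{\pi<s+s'\}$. If $\pi(r)=1$, then $X$ and $r-Y$ are disjoint, so $|X|+|Y|\le1$. Thus $F(s)=\Pr(\pi(a)<s)$ is superadditive on $[0,1]$. Now use (2) and Proposition 5. ■

### 2.3 Moving a cut away from the GMI cut

A cut close to the GMI cut leaves no margin for error. We therefore extrapolate it to a fixed distance $\rho$. The extrapolated inequality need not be valid. What matters is that it gains order $\rho$ on continuous columns and loses only order $\rho^2$ on integer columns.

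**Proposition 7** *There is an absolute constant $C_0>0$ with the following property. Let $0<\rho\le1/4$ and let $(\pi,\psi)\ne(\gamma_f,\psi_f)$ be a cut pair for $f$. Then*

$$(\pi,\psi)=(1-\lambda)(\gamma_f,\psi_f)+\lambda(\tilde\pi,\tilde\psi)$$

*for some $\lambda\in(0,1]$, where $\tilde\psi(r)=\max\{\tilde\psi^+r,-\tilde\psi^-r\}$ and, for all $t\geq 0$:*

*(i) $0\le\tilde\pi\le2$, and the variation of $\tilde\pi$ over a period is at most $3\min\{\tilde\psi^+,\tilde\psi^-\}$;*

*(ii) $\nu_t(\tilde\pi)\ge\nu_t-C_0\rho^2\mu(t)$;*

*(iii) $\nu_t(\min\{\tilde\psi,1\})\ge\nu_t+\rho e^{-t}/32$.*

**Proof:** Let $\Delta=\max\{f\psi^+,(1-f)\psi^-\}-1$. Subadditivity gives $-\psi^-\le\pi'\le\psi^+$ almost everywhere. For $s\in[0,1]$, let $h(s)$ denote either $\pi(fs)-s$ or $\pi(-(1-f)s)-s$. In both cases $h$ is subadditive, $h(0)=h(1)=0$, and $h'\le\Delta$. So $h(s)\le\Delta s$, and $h$ has variation at most $2\Delta$. For $s>0$ and $q=\lfloor1/s\rfloor$,

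$$0=h(1)\le qh(s)+h(1-qs)\le qh(s)+\Delta s .$$

Hence $|h(s)|\le\Delta s$. In particular $\Delta>0$, since otherwise the pair would be the GMI pair.

Take $\lambda=\min\{1,\Delta/\rho\}$. This determines $(\tilde\pi,\tilde\psi)$. Both $f\tilde\psi^+$ and $(1-f)\tilde\psi^-$ are at least $1$, and one of them is at least $1+\rho$.

If $\lambda=1$, then (ii) follows from Proposition 6. Statement (i) holds because the upward and downward variations of a periodic function are equal.

Suppose that $\lambda<1$. Conditional on $a$ lying modulo one in $[0,f]$, or in $[f-1,0]$, we have $\tilde\pi(a)=s+h(s)/\lambda$ with $s$ uniform on $[0,1]$. Here $|h(s)|/\lambda\le\rho s$, and the variation of $\tilde\pi$ is at most $2+4\rho\le3$. This gives (i). Proposition 5, applied to $s-h(s)$, gives $\int_0^1h(s)e^{-ts}ds\ge0$. From $e^{-y}\le1-y+\frac12y^2e^{|y|}$ we then obtain

$$\mathbb E\,e^{-t\tilde\pi(a)}\le M(t)+\tfrac12\rho^2t^2\int_0^1s^2e^{-ts/2}ds=M(t)+O\big(\rho^2t^2(1+t)^{-3}\big).$$

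Since $M(t)\ge1/(1+t)$ and $\mu(t)\ge1/(2+t)$, this gives (ii).

For (iii), let

$$F(s)=\Pr(\tilde\psi(a)<s)=\min\{\tfrac12,s/\tilde\psi^+\}+\min\{\tfrac12,s/\tilde\psi^-\}\le s .$$

If $\min\{f,1-f\}\le1/4$, then $F(s)\le\frac12+\frac s4$. Otherwise $F(s)\le(1-\rho/5)s$. In both cases $F(s)\le s-\rho/8$ on $[\frac34,1]$. By (2),

$$\mathbb E\,e^{-t\min\{\tilde\psi(a),1\}}\le M(t)-\rho te^{-t}/32\le M(t)\exp(-\rho te^{-t}/32).\qquad ■$$

## 3 Locating the optimum of the GMI relaxation

From now on the costs are $\Gamma$-regular unless stated otherwise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Gamma$ and on any subscripts shown. We assume that $m$ is large in terms of all fixed parameters, and we put $\varepsilon=\ell^{-1/4}$.

Almost surely, the LP defined by any subset of the GMI cuts has a unique optimum. Otherwise $c$ would be orthogonal to an edge. A fixed nonzero vector of some dimension $q+1$ would then lie in the span of $q$ independent random vectors with densities, which has probability zero.

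### 3.1 A deterministic approximation

For $z>0$ define $t_j\ge0$ by $\mu(t_j)=\min\{1/2,c_j/z\}$. Exactly one value of $z$ gives

$$\sum_jJ(t_j)=\ell .$$

We scale the costs so that this value is $z=1$. Write $\mu_j=\mu(t_j)$ and $\mu x=\sum_j\mu_jx_j$. Then $\mu_j\le c_j$, with equality when $t_j>0$. Setting $\bar\theta=\sum_jc_jt_j$, we have

$$\sum_jL(t_j)=\bar\theta+\ell. \tag{3}$$

For $T\ge2$ let $N_T=\{j:t_j\le T\}$. Since $J(t)=\Omega_T(t^2)$ on $[0,T]$,

$$\sum_{j\in N_T}t_j^2=O_T(\ell),\qquad\text{and}\qquad\sum_{j\in N_T}x_j\le \frac{cx}{\mu(T)}\quad\text{for all }x\ge0. \tag{4}$$

**Proposition 8** *The following hold.*

*(a) Both $|N\setminus N_T|$ and $\sum_{j\notin N_T}J(t_j)$ are $O(\ell/\log T)$.*

*(b) The number of costs at most $1/4$ is $O(\ell)$, and the number below $1/2$ is $\Omega(\ell)$.*

*(c) $c_1\ge\ell^{-O(1)}$, $\bar\theta=\Omega(\ell)$, and $d_{\lceil q\ell\rceil}=O_q(1)$ for every fixed $q>0$.*

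**Proof:** Let $p=\lfloor\ell/J(2)\rfloor+1$. Then $t_p<2$, so $c_p>1/4$. Iterating $c_{2j}\le d_{2j}\le\Gamma c_j$ gives

$$t_j\le1/c_j\le4(2p/j)^{\log_2\Gamma}\qquad(j\le p).$$

This bounds $c_1$ and shows that $\sum_{j\le p}\log^2(1+t_j)=O(\ell)$. Every $j\notin N_T$ has $j<p$, so (a) follows from (1).

By (a), there is a constant $T_1$ with

$$\sum_{j\in N_{T_1}}J(t_j)\ge\ell/2. \tag{5}$$

Thus $\Omega(\ell)$ indices have $t_j>0$, which means $c_j<1/2$. A bounded number of applications of regularity then bounds $d_{\lceil q\ell\rceil}$. Finally, $t\mu(t)=\Omega(J(t))$ on $[0,T_1]$, so (5) gives $\bar\theta=\Omega(\ell)$. ■

### 3.2 Nearly optimal points

Define

$$D(s,t)=J(t)+s\mu(t)-L(s)=L(t)+L'(t)(s-t)-L(s),$$

which is nonnegative because $L$ is concave. Call $x\ge0$ *typical* if $cx\le1+\varepsilon$ and, for some $\theta>0$,

$$\sum_jD(\theta x_j,t_j)\le\varepsilon\ell+\theta(\mu x-1+4\varepsilon). \tag{6}$$

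This property does not involve the tableau.

**Proposition 9** *W.h.p. $z_G\le1+\varepsilon$, and every $x\ge0$ with $cx\le1+\varepsilon$ that violates at most one GMI cut is typical.*

**Proof:** Let $t=(t_1,\dots,t_n)$. By (3) and Markov's inequality,

$$\Pr\big(G_i(t)\le\bar\theta-\sqrt\ell\big)\le e^{\bar\theta-\sqrt\ell}\prod_jM(t_j)=e^{-\sqrt\ell}/m .$$

So w.h.p. the point $t/(\bar\theta-\sqrt\ell)$ satisfies all GMI cuts. Its cost is $1+O(\ell^{-1/2})$.

Let $U$ be uniform on $[0,1]^n$. We claim that w.h.p. every $x$ as in the statement satisfies

$$\Pr\nolimits_U(Ux<1-3\varepsilon)\le\ell^{O(1)}/m. \tag{7}$$

We use Maurey's sampling argument, as in the margin bounds of [17]. Call row $i$ *central* if $|f_i-\frac12|\le\varepsilon/2$. W.h.p. at least $\varepsilon m/2$ rows are central, and we condition on such an $f$. The vectors $U_i=(2|a_{ij}|)_j$ are independent copies of $U$. For a central row, $G_i(x)\ge1$ implies $U_ix\ge1-\varepsilon$.

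We have $\|x\|_1\le X:=2/c_1\le\ell^{O(1)}$. Let $\hat x$ be the average of $q=\lceil2\ell X^2/\varepsilon^2\rceil$ independent vectors, each equal to $X$ times the $j$th unit vector with probability $x_j/X$, and to zero with the remaining probability. For each fixed value of $U$, Hoeffding's inequality gives $|U\hat x-Ux|\le\varepsilon$ except with probability $m^{-2}$. Hence some outcome $\hat x$ satisfies this bound for every $U_i$, and also for all $U$ outside a set of measure $1/m$. This outcome has $U_i\hat x\ge1-2\varepsilon$ on all central rows but at most one.

All possible outcomes belong to one deterministic set of at most $(n+1)^q\le\exp(\ell^{O(1)})$ vectors. If a vector in this set has $\Pr_U(U\hat x<1-2\varepsilon)>p_0$, then it has the last property with probability at most $m\exp(-p_0(\varepsilon m/2-1))$. A union bound with a suitable $p_0=\ell^{O(1)}/m$ proves (7).

It remains to derive (6) from (7). Since $x\ne0$, we can choose $\theta$ with $\sum_jJ(\theta x_j)=(1-\varepsilon)\ell$. Let $Q$ be the product distribution on $[0,1]^n$ with density proportional to $e^{-\theta Ux}$. Under $Q$, the logarithm of this density has mean $(1-\varepsilon)\ell$ and, by (1), variance $O(\ell)$. It therefore exceeds $(1-\varepsilon/2)\ell$ with $Q$-probability $O(\varepsilon^2)$.

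If $\mathbb E_QUx\le1-4\varepsilon$, then Markov's inequality gives $Q(Ux<1-3\varepsilon)\ge\varepsilon$, and so

$$\Pr\nolimits_U(Ux<1-3\varepsilon)\ge\tfrac\varepsilon2\,e^{\varepsilon\ell/2}/m .$$

This contradicts (7). Therefore

$$\sum_jL(\theta x_j)=(1-\varepsilon)\ell+\theta\,\mathbb E_QUx\ge(1-\varepsilon)\ell+\theta(1-4\varepsilon),$$

which is equivalent to (6). ■

**Proposition 10** *Fix $T\ge2$. Every typical $x$, with $\theta$ as in (6), has the following properties.*

*(a) $\theta=\Omega(\ell)$ and $1-O(\varepsilon)\le\mu x\le cx\le1+\varepsilon$.*

*(b) $\sum_{j\notin N_T}\mu_jx_j=O(1/\log T)$.*

*(c) On the coordinates in $N_T$ we can write $x=t/\theta+v+w$, with $\|v\|_2^2=O_T(\varepsilon/\ell)$ and $\|w\|_1=O_T(\varepsilon)$.*

*(d) $\sum_{j\in N_T}\nu_{t_j}x_j=1+\ell/\theta+O(1/\log T)$.*

**Proof:** We have $D(s,t)\ge J(t)-s/2$. Summing over $N_{T_1}$ and using (4)–(6) gives $\ell/2-O(\theta)\le\varepsilon\ell+5\varepsilon\theta$. Thus $\theta=\Omega(\ell)$. Since $D\ge0$, inequality (6) now yields the rest of (a), as well as

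$$\sum_jD(\theta x_j,t_j)=O(\varepsilon\theta). \tag{8}$$

Let $t\ge2$ and $y=s\mu(t)$. By (1), $L(t)-J(t)\le1$ and $L(s)-L(t)\le\log^+(s/t)\le\log^+(2y)$. Hence $D(s,t)\ge y-1-\log^+(2y)\ge y/2-2$. Together with (8) and Proposition 8(a), this proves (b).

For $s\geq 0$ and $t\le T$ we have $D(s,t)=\Omega_T(\min\{|s-t|^2,|s-t|\})$, because $-L''$ is bounded away from zero on $[0,T+1]$. Assign $x_j-t_j/\theta$ to $v$ when $|\theta x_j-t_j|\le1$, and to $w$ otherwise. Then (8) gives $\theta^2\|v\|_2^2+\theta\|w\|_1=O_T(\varepsilon\theta)$, which proves (c).

Finally, $\nu_t-\mu(t)=J(t)/t\in[0,t/8]$. By (c), (4) and the Cauchy–Schwarz inequality,

$$\sum_{j\in N_T}(\nu_{t_j}-\mu_j)x_j=\frac1\theta\sum_{j\in N_T}J(t_j)+o(1).$$

Now (d) follows from (a), (b) and Proposition 8(a). ■

In particular, w.h.p. $x^*$ is typical and $z_G=1+O(\varepsilon)$.

## 4 Testing the optimum against its own rows

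Given functions $\phi^I$ and $\phi^C$, write $\phi_j=\phi^I$ for $j\in I$ and $\phi_j=\phi^C$ for $j\in C$.

**Proposition 11** *There is a constant $\kappa$, depending only on $\Gamma$, with the following property. Fix $T\ge2$, $B\ge1$ and $V$. W.h.p., for every row $i$ and all functions $\phi^I,\phi^C:[-\frac12,\frac12]\to[0,B]$ of variation at most $V$,*

$$\sum_{j\in N}\phi_j(a_{ij})x_j^*\ \ge\ 1-\frac{\kappa B}{\log T}+\sum_{j\in N_T}\big(\nu_{t_j}(\phi_j)-\nu_{t_j}\big)x_j^*. \tag{9}$$

To prove this we delete row $i$ and enlarge the level sets of the remaining LP. While a level set is narrow, none of its points can adapt to row $i$. As soon as it is moderately wide, it contains a point satisfying the deleted cut, and hence it contains $x^*$. Widths of level sets are used in a similar spirit in least squares estimation [6].

**Proof:** All sums in this proof run over $N_T$. For each typical $x$ fix a decomposition as in Proposition 10(c), and denote its middle term by $v(x)$. We first treat one fixed pair $\phi^I,\phi^C$. Let $g(x)=\sum_j(\nu_{t_j}(\phi_j)-\nu_{t_j})x_j$.

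*Step 1: an inequality for all typical points.* Fix $i$, and let $\xi_j=\phi_j(a_{ij})-\mathbb E\phi_j(a)$. By Markov's inequality, except with probability $e^{-\sqrt\ell}/m$,

$$\sum_jt_j\big(\phi_j(a_{ij})-\nu_{t_j}(\phi_j)\big)\ge-\ell-\sqrt\ell .$$

Jensen's inequality and Hoeffding's lemma give $0\le\mathbb E\phi_j(a)-\nu_{t_j}(\phi_j)\le B^2t_j/8$. By Proposition 10(c) and (4), every typical $x$ then satisfies

$$\sum_j\big(\phi_j(a_{ij})-\nu_{t_j}(\phi_j)\big)x_j\ge-\ell/\theta+\xi v(x)-o(1).$$

Adding Proposition 10(d) yields

$$\sum_j\phi_j(a_{ij})x_j\ge1-\eta+g(x)+\xi v(x), \tag{10}$$

where $\eta=\kappa_0/\log T$ and $\kappa_0>0$ depends only on $\Gamma$.

Conditional on $f_i$, the same argument applies with $\gamma_{f_i}$ in place of both functions, and then $g=0$. Since $\psi_{f_i}\ge\gamma_{f_i}$, except with probability $e^{-\sqrt\ell}/m$ every typical $x$ satisfies

$$G_i(x)\ge1-\eta+\xi'v(x),\qquad\text{where }\xi'_j=\gamma_{f_i}(a_{ij})-\tfrac12. \tag{11}$$

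*Step 2: deleting row $i$.* Let

$$S(\zeta)=\{x\ge0:\ cx\le\zeta,\ G_{i'}(x)\ge1\ \ \forall i'\ne i\}.$$

Let $E_i$ be the event that $S(1+\varepsilon)$ is nonempty, consists of typical points, and has a unique point of least cost. This event depends only on the other rows. By Proposition 9, w.h.p. all the events $E_i$ hold. Condition on the other rows, assume $E_i$, and let $\zeta_0$ be the least cost.

For independent uniform signs $\sigma_j$, define

$$W(\zeta)=\mathbb E\max_{x\in S(\zeta)}\sum_j\sigma_jx_j .$$

The value of a parametric LP is continuous, so $W$ is continuous on $[\zeta_0,1+\varepsilon]$. Also $W(\zeta_0)=0$. Let $\zeta_1$ be the largest point of this interval with $W(\zeta_1)\le8\eta$, and let $\mathcal V=\{v(x):x\in S(\zeta_1)\}$. By (4), $\mathbb E|\sum_j\sigma_jt_j|=O_T(\sqrt\ell)$. Proposition 10 therefore gives

$$\omega:=\mathbb E\sup_{v\in\mathcal V}\sigma v=W(\zeta_1)+o(1).$$

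We use Talagrand's concentration inequality in the following form [15, Chapter 4]. If $Y$ has independent coordinates in $[-B,B]$ and $\|v\|_2\le r$ on $\mathcal V$, then $\sup_{v\in\mathcal V}Yv$ differs from its mean by $s$ or more with probability at most $C_1\exp(-s^2/(C_1B^2r^2))$. Here $C_1$ is an absolute constant. In our case $r^2=O_T(\varepsilon/\ell)$, so a deviation of $\eta/2$ has probability at most $m^{-2}$.

The variables $\xi_j'$ are symmetric and $\mathbb E|\xi_j'|=1/4$. By Jensen's inequality, $\mathbb E\sup_{\mathcal V}\xi'v\ge\omega/4$. If $\zeta_1<1+\varepsilon$, then $W(\zeta_1)=8\eta$, so $\sup_{\mathcal V}\xi'v>\eta$ except with probability $m^{-2}$. By (11), some point of $S(\zeta_1)$ then satisfies cut $i$. It follows that $z_G\le\zeta_1$ and $x^*\in S(\zeta_1)$. If $\zeta_1=1+\varepsilon$, then $x^*\in S(\zeta_1)$ whenever $z_G\le1+\varepsilon$.

Next, let $\bar\xi$ be an independent copy of $\xi$. Symmetrization gives

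$$\mathbb E\sup_{\mathcal V}(-\xi v)\le\mathbb E\sup_{\mathcal V}\sum_j\sigma_j|\bar\xi_j-\xi_j|\,v_j\le B\omega .$$

The last inequality holds because $b\mapsto\mathbb E\sup_{\mathcal V}\sum_j\sigma_jb_jv_j$ is convex and even in each coordinate. So, except with probability $m^{-2}$, we have $\xi v\ge-9B\eta$ for all $v\in\mathcal V$. Applying (10) to $x^*$ proves (9) with error $10B\eta$. The exceptional probabilities are $o(1/m)$ for each row, so w.h.p. this holds for all rows.

*Step 3: all functions.* For every $\tau>0$ there is a finite set of step functions with values in $[0,B]$ such that each admissible $\phi$ has a minorant $\phi'$ in the set with $\mathbb E(\phi(a)-\phi'(a))\le\tau$. To obtain it, take the infimum of $\phi$ on each of many equal intervals and round down to a fine grid. For $t\le T$ we have $\nu_t(\phi)-\nu_t(\phi')\le e^{TB}\tau$. By (4), a small fixed $\tau$ changes $g(x^*)$ by at most $\eta$. Apply Steps 1 and 2 to the finitely many pairs of minorants, and take $\kappa=11\kappa_0$. ■

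### 4.1 Regular costs

**Proof of Theorem 2:** W.h.p. $x^*$ is typical and every row has continuous coefficients of both signs. We apply Proposition 11 twice, with parameters that depend only on $\Gamma$ and $\delta$. Assume that all these events hold and that $\sum_{j\in C}c_jx_j^*\ge\delta z_G$.

By Proposition 10(a) and (b), there is a constant $T_0$ with $\sum_{j\in C\cap N_{T_0}}\mu_jx_j^*\ge\delta/2$. Since $\mu_j\le1/2$,

$$\sum_{j\in C\cap N_{T_0}}x_j^*\ge\delta. \tag{12}$$

First take $\phi^I=0$ and $\phi^C(r)=2B|r|$. For $t\le T_0$, concavity of $L$ gives $\nu_t(\phi^C)=L(Bt)/t\ge L(BT_0)/T_0$. For $T\geq T_0$, it follows from (9), (12) and Proposition 10(d) that

$$2B\sum_{j\in C}|a_{ij}|x_j^*\ge\frac{\delta L(BT_0)}{T_0}-\frac{\kappa B}{\log T}-O(1).$$

Choose $B$, and then $T$, so large that the right side is at least $2$. Then

$$\sum_{j\in C}|a_{ij}|x_j^*\ge1/B\qquad\text{for every }i. \tag{13}$$

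Now choose $\rho\in(0,1/4]$ with $\rho\delta e^{-T_0}/32\ge4C_0\rho^2$, and then a new $T\ge T_0$ with $\kappa/\log T\le C_0\rho^2$. Suppose that $x^*\notin\overline{\operatorname{conv}}(K_i)$. Proposition 4 gives a violated cut pair. Since $G_i(x^*)\ge1$, it is not the GMI pair, and the pair $(\tilde\pi,\tilde\psi)$ of Proposition 7 is violated too:

$$\sum_{j\in I}\tilde\pi(a_{ij})x_j^*+\sum_{j\in C}\tilde\psi(a_{ij})x_j^*<1. \tag{14}$$

By (13), $\min\{\tilde\psi^+,\tilde\psi^-\}\le B$. Thus $\phi^I=\tilde\pi$ and $\phi^C=\min\{\tilde\psi,1\}$ take values in $[0,2]$ and have variation at most $3B$. By (9), (12) and Proposition 7, the left side of (14) is at least

$$1-\frac{2\kappa}{\log T}-C_0\rho^2\,\mu x^*+\frac{\rho\delta e^{-T_0}}{32}\ \ge\ 1 .$$

This is a contradiction. ■

### 4.2 Random costs

**Proof of Theorem 1:** We begin with the unscaled costs. For fixed $\Lambda\ge4$ and $j\le\ell^2$, binomial tail bounds give

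$$\Pr\Big(c_j\le\frac j{\Lambda n}\Big)\le(e/\Lambda)^j,\qquad\Pr\Big(d_{2j}>\frac{\Lambda j}{\beta n}\Big)\le e^{-\Lambda j/8}.$$

So the costs are $(\Lambda^2/\beta)$-regular except with a probability that tends to zero as $\Lambda\to\infty$. Chernoff bounds on a geometric grid also show that w.h.p., uniformly for $\sqrt\ell/n\le s\le1$, the numbers of costs below $s$ in $N$ and in $C$ are $1+o(1)$ times their means. Fix $\Lambda$ and condition on costs with both properties. By Theorem 2, it suffices to show that w.h.p. the continuous variables carry an $\Omega(1)$ share of $z_G$.

Proposition 8(b) shows that the scaling factor $z$ has order $\ell/n$. After scaling, the set $N'=\{j:c_j\le1\}$ therefore has $O(\ell)$ elements, and $\Omega(\ell)$ continuous variables have $1/8<c_j\le1/4$. By (1), the latter have $2\le t_j\le8$.

W.h.p. $x^*$ is typical. Outside $N'$ we have $\mu_j\le c_j-\mu_j$, so these indices contribute $o(1)$ to $\mu x^*$. Fix $T\ge8$ such that the indices outside $N_T$ contribute at most $1/4$. Proposition 10(c) and the Cauchy–Schwarz inequality give

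$$\sum_{j\in N'\cap N_T}|x_j^*-t_j/\theta|=o(1).$$

Hence $1/2\le\sum_{j\in N'\cap N_T}\mu_jt_j/\theta\le|N'|/\theta$, so $\theta=O(\ell)$. It follows that $\sum_{j\in C}c_jx_j^*\ge\Omega(\ell)/\theta-o(1)=\Omega(1)$. Letting $\Lambda\to\infty$ completes the proof. ■

When $|I|\ge\beta n$, the last argument applies to $I$ as well. The integer variables then also carry a nonvanishing share of $z_G$, so Theorem 1 is not explained by $x^*$ being purely continuous.

## 5 Allowing bounds and several rows

**Proof of Theorem 3:** The random costs of Theorem 1 reduce to regular costs as in Section 4.2. The assumptions on $\mathcal R$ imply

$$\log|\mathcal R|\le\ell+o(\bar\theta). \tag{15}$$

In the first case this holds because $\bar\theta=\Omega(\ell)$. For equal costs, $nJ(t_1)=\ell$ gives $\bar\theta=\Omega(\sqrt{n\ell})=\Omega(\ell^{3/2})$, while $\log|\mathcal R|=O_k(\ell)$.

We know that $z_{\mathcal R}\ge z_G$ and that $z_G=1+o(1)$ w.h.p. Fix $\eta\in(0,1/4)$. It suffices to find, w.h.p., a point of cost $1+O_k(\eta)$ in all the sets $\overline{\operatorname{conv}}(K_R)$.

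*Step 1: a point satisfying all Lipschitz cuts.* Since $L\le J+1$, Proposition 8 provides a fixed $T$ with $\sum_{j\notin N_T}L(t_j)\le\eta\bar\theta/2$. Put $y_j=t_j/((1-2\eta)\bar\theta)$ for $j\in N_T$, and $y_j=0$ otherwise. Then

$$cy\le1/(1-2\eta),\qquad\|y\|_\infty=o(1),\qquad\|y\|_1\le Y:=2/\mu(T).$$

For $R\in\mathcal R$, let $a^j$ be column $j$ of the submatrix $A_R$. For a fixed cut function $\pi$, Proposition 6 and (3) give

$$\Pr\Big(\sum_j\pi(a^j)y_j<1+\eta\Big)\le e^{(1-\eta)\bar\theta}\prod_{j\in N_T}M(t_j)\le e^{-\ell-\eta\bar\theta/2}.$$

Let $\|r\|$ be the distance from $r$ to the integer lattice in the maximum norm. In each dimension up to $k$, the cut functions that are $(1/\eta)$-Lipschitz for this distance contain a finite $(\eta/Y)$-net in the uniform norm. By (15), w.h.p.

$$\sum_j\pi(a^j)y_j\ge1\quad\text{for all }R\in\mathcal R\text{ and all }(1/\eta)\text{-Lipschitz cut functions }\pi. \tag{16}$$

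*Step 2: nearly feasible integer points.* Fix $R$, work on the support of $y$, and write $\operatorname{err}(\xi)=\|f_R-A_R\xi\|$. We claim that some finitely supported random vector $\xi$ of nonnegative integers has $\mathbb E\xi\le y$ and $\mathbb E\operatorname{err}(\xi)\le\eta$.

Otherwise, separation gives a nonzero $(\alpha,\alpha_0)\ge0$ such that

$$\alpha\xi+\alpha_0\operatorname{err}(\xi)\ge\alpha y+\alpha_0\eta$$

for all nonnegative integer vectors $\xi$. Taking $\xi=0$ shows that $\alpha_0>0$, so let $\alpha_0=1$. The function $\phi(r)=\inf_\xi(\alpha\xi+\|r-A_R\xi\|)$ is subadditive and $1$-Lipschitz. It satisfies $\phi(0)=0$, $\phi(a^j)\le\alpha_j$ and $\phi(f_R)\ge\alpha y+\eta$. Thus $\pi=\min\{1,\phi/\phi(f_R)\}$ contradicts (16).

*Step 3: making the points binary.* Partition the torus into a fixed number $Q$ of cells of diameter at most $\eta/Y$. The *mass* of a cell is the sum of $y_j$ over the columns $a^j$ in it. Set $\xi'=0$ if $\|\xi\|_1>Y/\eta$, or if $\xi$ uses a cell of mass less than $\eta/Q$. Each of these events has probability at most $\eta$.

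Otherwise obtain $\xi'$ by replacing each unit of $\xi$, independently, by a column of the same cell drawn with probability proportional to $y_j$. If a column is drawn twice, set $\xi'=0$ instead. This has probability $o(1)$, since $\|y\|_\infty=o(1)$. The vector $\xi'$ is binary, $\mathbb E\xi'\le y$, and $\mathbb E\operatorname{err}(\xi')\le4\eta$.

Let $\xi''=\xi'$ with probability $1-\eta$. With probability $\eta$, let $\xi''$ instead have independent binary coordinates with means $(y_j-(1-\eta)\mathbb E\xi_j')/\eta\in[0,1]$. Then $\mathbb E\xi''=y$ and $\mathbb E\operatorname{err}(\xi'')\le5\eta$.

*Step 4: removing the error.* Let $y^0$ spread one unit of mass evenly over the $\lceil q\ell\rceil$ cheapest continuous variables. For $\|b\|_1=1$ we have $\mathbb E(ba^j)^+\ge\|b\|_\infty/8\ge1/(8k)$. Take $q$ large in terms of $k$. Hoeffding's inequality and a finite net of vectors $b$ show that w.h.p.

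$$\sum_jy^0_j(ba^j)^+\ge1/(16k)$$

for all such $b$ and all sets of at most $k$ rows. The left side is the support function of $\{A_Rs:0\le s\le y^0\}$. This set therefore contains every vector of maximum norm at most $1/(16k)$.

Consequently each outcome of $\xi''$ becomes a point of $K_R$ after adding some $s$ with $0\le s\le16k\operatorname{err}(\xi'')\,y^0$. The same correction shows that each continuous coordinate is a recession direction of $\overline{\operatorname{conv}}(K_R)$. Taking expectations gives

$$y+80k\eta\,y^0\in\overline{\operatorname{conv}}(K_R).$$

This point does not depend on $R$. By Proposition 8(c), its cost is at most $1+O_k(\eta)$. ■

## 6 Final remarks

As Dash suggested, the effect comes from the rows acting together. Consider a single row with $f_1=1/2$ and entries in $[-\frac12,\frac12]$. Let one integer variable have coefficient $0.3$ and cost $1$, and let all other costs be at least $100$. Then $z_G\le5/3$ and $z_K\ge3$, and a gap persists under small perturbations of the data.

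Exact membership also requires some continuous activity. Almost surely $K_i$ has no point with $x_C=0$. If $x^*_C=0$, then $\|x_I\|_1+\Lambda\|x_C\|_1\ge\|x^*\|_1+1$ is a violated knapsack cut for large $\Lambda$.

Fukasawa and Goycoolea [12] propose row aggregation as one way to obtain better bounds. It does help in our model. This also shows that the restriction on $|\mathcal R|$ in Theorem 3 cannot simply be removed.

**Proposition 12** *Fix $k\ge2$, and let $n=m$ and $|C|=\lceil n/k^2\rceil$ in Theorem 1. W.h.p. the GMI cut of some sum of $k$ rows gives, by itself, a bound of at least $kz_G/216$.*

**Proof:** We use unscaled costs. Since $J(2)>0.15$, the bound $z<4c_p$ from the proof of Proposition 8 gives $z_G\le27\ell/n$ w.h.p. Let $z'=k\ell/(8n)$. For $s$ of order $\ell/n$ and $S\in\{I,C\}$, Chebyshev's inequality gives $\prod_{j\in S}\min\{1,c_j/s\}=e^{-(1+o(1))|S|s}$ w.h.p.

Call row $i$ *quiet* if $kf_i\in[\frac14,\frac34]$ and $|a_{ij}|\le c_j/(4kz')$ for all $j\in C$. A row is quiet with probability $m^{-1/4+o(1)}$, so w.h.p. at least $\sqrt m$ rows are. The GMI cut of a sum of $k$ quiet rows has coefficients at most $c_j/z'$ on $C$.

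Condition on the costs, $f$ and the continuous columns. Modulo one, the integer-column entries of these $\Omega_k(m^{k/2})$ sums form uniform, pairwise independent vectors. Each sum has GMI coefficients at most $c_j/z'$ on all of $I$ with probability at least $m^{-k/8-o(1)}$. By Chebyshev's inequality, w.h.p. one of them does. Its cut implies $cx\ge z'$. ■

Our theorems concern a dense model with independent entries, and they prove nothing about a particular MIPLIB instance. The estimates take effect only for very large $m$. Bounds on the basic variables are ignored throughout, and with upper bounds on nonbasic integer variables we obtain only the asymptotic statement of Theorem 3. Extending exact membership to sparse or correlated tableaus, and to bounded variables, remains open.
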